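\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pbar}{\bar{p}}
\newcommand{\zbar}{\bar{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{\bf The Spectral Gap of the\\ Apogee to Apogee Path Sampler}
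\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo can improve on diffusive samplers by the square root of the condition number, $\kappa$. For samplers that decide where to stop by inspecting the path, this gain has been established only for Gaussian targets. The Apogee to Apogee Path Sampler (AAPS) stops once its path crosses $K$ local maxima of the potential. We prove that, with exact dynamics and uniform selection from the path, its spectral gap is at least a universal constant times $\min\{1,(K+1)^2/\kappa\}$. This holds for every $K\ge0$, in every dimension, and for every log-concave target whose potential has a bounded Hessian. A Gaussian example attains the bound. Thus order $\sqrt{\kappa}$ apogees per effective sample always suffice, are necessary in general, and no choice of $K$ is resonant. For $K\ge4$ we prove the same bound for the leapfrog algorithm with a maximum path length, under explicit conditions on the step size. The proof combines Rice's formula, a dimension-free Hardy inequality and a double obstacle problem.
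\end{abstract}

\section{Introduction}
\label{sec.intro}

Hamiltonian Monte Carlo \citep[HMC;][]{Duane,Neal} explores a density $\pi(x)=\exp\{-U(x)\}$ on $\R^d$ by repeatedly drawing a momentum and following Hamiltonian dynamics. Let $\xi$ be the ratio of the largest to the smallest length scale of $\pi$, so that $\kappa=\xi^2$ is the condition number. A diffusive sampler needs order $\xi^2$ moves of the smallest scale to cross the target, whereas a well-chosen Hamiltonian path should need only order $\xi$.

When the integration time is drawn independently of the state \citep{rHMC}, this acceleration is well understood. It was proved for exact dynamics by \citet{LuWang}; see also \citet{EbLo} and \citet{Mitra}. \citet{BouRabee} proved it for the Metropolis-adjusted leapfrog algorithm from a warm start, and \citet{Ober26} obtained a better dependence on dimension for a related non-reversible scheme.

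In practice, however, the length of the path is usually read off the path itself, most often by the no U-turn sampler \citep[NUTS;][]{HoGe}. Much less is known about such rules. There are qualitative convergence results for NUTS \citep{Durmus,Gruffaz} and a mixing bound for the standard Gaussian \citep{BoOb}. \citet{Ober25} asks whether NUTS accelerates. He finds that it does on some two-scale Gaussian targets and can be confined to short paths on others, and he leaves the non-Gaussian case open. \citet{Bala} treats strongly log-concave targets under an additional condition on the mean U-turn diagnostic, with a bound on the number of iterations that is polynomial in $\kappa$. To our knowledge, no path-dependent stopping rule has been shown to accelerate over the whole class of smooth log-concave targets.

The \emph{Apogee to Apogee Path Sampler} (AAPS) of \citet{AAPS} uses a different rule. It cuts the path into \emph{segments} at the local maxima, or \emph{apogees}, of the potential, and it samples from $K+1$ consecutive segments. Its authors prove detailed balance \citep[see also][]{GIST} and find the mean rate of apogees in a high-dimensional limit of product targets. Their main findings are empirical: AAPS is about as efficient as well-tuned HMC, it is robust to $K$, and the best $K$ grows linearly with $\xi$.

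In this article we determine the worst-case spectral gap of AAPS over smooth log-concave targets. Up to universal constants it is $\min\{1,(K+1)^2/\xi^2\}$, which gives a worst-case form of all three findings. The result needs no product structure, strong convexity, third derivatives or warm start.

The difficulty is that an apogee depends on the sign of a derivative, so apogees could cluster and leave the path very short. A bound on their mean rate does not exclude this, because the spectral gap is sensitive to sets of arbitrarily small probability. We show that, for a convex potential, the local intensity of apogees is controlled by a weighted mean curvature of the contours of $U$, and that this curvature obeys a dimension-free Hardy inequality. An obstacle problem then confines the whole calculation to a collar around the boundary of any given set.

Two ingredients are borrowed. Bounding a relaxation time by solving a divergence equation and applying Bochner's identity is the method of \citet{CaoLuWang}, \citet{LuWang} and \citet{EbLo}; \citet{KoVe} use a related duality for hit-and-run. The use of an obstacle problem to localise a dimension-free $L^2$ estimate was suggested by the work of \citet{OSS} on Riesz transforms.

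Section \ref{sec.setup} defines the algorithm and Section \ref{sec.results} states the results. Section \ref{sec.disc} discusses what remains open. Proofs are in the appendices.

\section{Hamiltonian dynamics and AAPS}
\label{sec.setup}

\subsection{Apogees and segments}

We use the identity mass matrix; any other is covered by a linear change of variables. Write $z=(x,p)$, $H(z)=U(x)+|p|^2/2$, $g=\nabla U$ and $\Lambda=\nabla^2U$, and let $\pitil$ be the density of $\pi\otimes\mathsf{N}(0,I_d)$. The Hamiltonian flow $z_t=\phi_t(z)$ preserves volume and $\pitil$. Differentiation along it is the operator $\cX=p\cdot\nabla_x-g\cdot\nabla_p$. In particular,
\[
D:=\cX U=p\cdot g
\quad\mbox{and}\quad
\cX D=p^\top\Lambda p-|g|^2 .
\]
A time $t$ is an \emph{apogee} if $D(z_t)=0$ and $\cX D(z_t)<0$. For our targets and almost every $z$, the apogees form a sequence $\dots<t_{-1}<t_0<0<t_1<\dots$ that is unbounded in both directions (Lemma \ref{lem.rice}). Segment $j$ is the part of the path between $t_j$ and $t_{j+1}$.

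\subsection{The algorithm and its spectral gap}

Given an integer $K\ge0$ and a position $x$, one iteration of \emph{exact AAPS} is:
\begin{enumerate}
\item Draw $p\sim\mathsf{N}(0,I_d)$ and, independently, $c$ uniformly from $\{0,\dots,K\}$.
\item Let $B=(t_{-c},t_{K+1-c})$, the time interval of segments $-c,\dots,K-c$.
\item Draw $t$ uniformly from $B$ and move to $x_t$.
\end{enumerate}
This is weighting Scheme 1 of \citet{AAPS}, which selects in proportion to $\pitil$, applied to the exact flow. Other weights are considered in Section \ref{sec.weights} and the leapfrog integrator in Section \ref{sec.leapfrog}.

For a $\pi$-reversible kernel $P$, define
\[
\cE(f)=\langle f,f-Pf\rangle_{L^2(\pi)}
\quad\mbox{and}\quad
\Gap=\inf_f \cE(f)/\Var_\pi[f].
\]
The asymptotic variance of any $f\in L^2(\pi)$ is at most $2\Var_\pi[f]/\Gap$. Each iteration therefore yields at least $\Gap/2$ effective samples of every such function. Under Scheme 1, $P$ is a positive operator (Appendices \ref{app.main} and \ref{app.leap}), so for any initial law $\nu$,
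\begin{equation}
\label{eq.chisq}
\chi^2(\nu P^j\,\|\,\pi)\le(1-\Gap)^{2j}\chi^2(\nu\,\|\,\pi).
\end{equation}

\section{The spectral gap of AAPS}
\label{sec.results}

Throughout, $C$ denotes a positive universal constant, whose value may change from line to line.

\begin{assumptions}
\label{ass}
The potential is $C^2$, with $0\preceq\nabla^2U(x)\preceq\beta I_d$ for all $x$. The constant $\gamma>0$ satisfies the Poincar\'e inequality $\gamma\Var_\pi[f]\le\E_\pi|\nabla f|^2$ for all smooth $f$. We set $\kappa=\beta/\gamma$ and $\xi=\sqrt{\kappa}$.
\end{assumptions}

Every log-concave density has such a $\gamma$ \citep{Bobkov}, and $\xi\ge1$ by the Cram\'er--Rao inequality. If $\nabla^2U\succeq mI_d$ then we may take $\gamma=m$. For a Gaussian target, the best constants make $\xi$ the ratio of length scales used by \citet{AAPS}.

\subsection{Exact dynamics}
\label{sec.exact}

Theorem \ref{thm.exact} is proved in Appendix \ref{app.main}.

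\begin{theorem}
\label{thm.exact}
Under Assumptions \ref{ass}, for every $d\ge1$ and $K\ge0$, exact AAPS satisfies
\begin{equation}
\label{eq.main}
\Gap\ \ge\ \frac1C\min\left\{1,\frac{(K+1)^2}{\xi^2}\right\}.
\end{equation}
\end{theorem}

In outline, the argument is as follows. Given a set $A$, we construct a vector field $v$ that is supported on a collar of probability $\omega$ and carries mass across the boundary of $A$. With $\sigma=1_A-1_{A^c}$ and $W=p\cdot v(x)$, it satisfies $\E[\sigma\,\cX W]=-\omega$. If the chain rarely crossed the boundary then $\sigma$ would be nearly constant along most paths. This expectation would then telescope, leaving only the values of $W$ at the two ends of each path. The ends are apogees, and we show that their contribution is at most $0.97\omega$.

\subsection{Robustness and tuning}

The bound cannot be improved by more than a constant factor.

\begin{proposition}
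\label{prop.sharp}
Let $d\ge4$, $\xi\ge1$ and $\pi=\mathsf{N}(0,\mathrm{diag}(\xi^2,1,\dots,1))$. For every $K\ge0$, exact AAPS has $\Gap\le\min\{1,11(K+1)^2/\xi^2\}$.
\end{proposition}

In their tuning heuristic, \citet{AAPS} measure the effort of an iteration by its number of segments. On that scale, Theorem \ref{thm.exact} and Proposition \ref{prop.sharp} give the whole tuning curve.

\begin{corollary}
\label{cor.tune}
Fix $d\ge4$ and $\xi\ge1$. The infimum of $\Gap/(K+1)$ over targets satisfying Assumptions \ref{ass} with this $\xi$ is, up to universal constants,
\[
\frac1\xi\min\left\{\frac{K+1}{\xi},\frac{\xi}{K+1}\right\}.
\]
\end{corollary}

The curve peaks when $K+1$ is of order $\xi$, where an effective sample costs order $\sqrt\kappa$ segments. Missing the peak by some factor, in either direction, loses only that factor. By contrast, exact HMC with a fixed integration time has no spectral gap on a Gaussian target whenever the time is a period of one of the components.

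\subsection{The number of apogees}

The next result relates segments to integration time. It is a non-asymptotic counterpart, for general convex potentials, of Corollary 1 of \citet{AAPS}.

\begin{proposition}
\label{prop.rate}
Under Assumptions \ref{ass}, with $z\sim\pitil$, the expected number of apogees per unit time is at most $1.6\sqrt\beta$. Moreover, the duration $|B|$ of the path satisfies
\[
\E|B|^{1/2}\le C(K+1)^{1/2}d^{1/4}\,\E_\pi|\nabla U|^{-1/2}.
\]
\end{proposition}

Suppose that $|\nabla U|$ is of order $\sqrt{\beta d}$, in the sense of this negative moment, as it is for the target in Proposition \ref{prop.sharp}. Then $\xi$ segments typically take a time $\mathcal{O}(\gamma^{-1/2})$, which is the integration time of optimally tuned randomised HMC. On other targets segments can last longer; Section \ref{sec.leapfrog} controls the cost in general.

\begin{remark}
\label{rem.convex}
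Convexity cannot be relaxed to $\nabla^2U\succeq-\eta I_d$, however small $\eta>0$ is. Let $U_0$ satisfy Assumptions \ref{ass} on $\R$ and be constant on $[-1,1]$, and let $U(x)=U_0(x)+\eta k^{-2}\cos(kx)+\mbox{constant}$. As $k\to\infty$, both $|U''|$ and $1/\gamma$ stay bounded. Each crossing of a local maximum of $U$ is an apogee, so for large $k$ every move from $[-\frac12,\frac12]$ has length at most $C(K+1)/k$. A non-zero Lipschitz test function supported in this interval then shows that $\Gap\to0$.
\end{remark}

\subsection{Choice of weight function}
\label{sec.weights}

The most efficient rule in the experiments of \citet{AAPS} is Scheme 6. It splits the path into two halves of equal mass under $\pitil$ and samples from the half that does not contain the current point. To save memory they recommend Scheme 3, which proposes $z'$ in proportion to $\pitil(z')|x'-x|^2$ and applies a Metropolis--Hastings correction. Let $\Gap_j$ be the gap under Scheme $j$.

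\begin{proposition}
\label{prop.weights}
For exact or leapfrog dynamics, $\Gap_6\ge\Gap_1$, and $\Gap_j\le2\,\Gap_1$ for every scheme $j$. For exact dynamics with $mI_d\preceq\nabla^2U\preceq\beta I_d$ and $m>0$, we have $\Gap_3\ge m\,\Gap_1/(C\beta)$.
\end{proposition}

Our lower bounds on the gap and Corollary \ref{cor.tune} therefore hold for Scheme 6. For Scheme 3 the bound is dimension-free, but it loses a factor of $\beta/m$.

\subsection{Leapfrog dynamics}
\label{sec.leapfrog}

The leapfrog step of size $\epsilon$ is the map $\Psi(x,p)=(x_1,p_1)$, where
\[
\pbar=p-\tfrac\epsilon2g(x),\qquad x_1=x+\epsilon\pbar,\qquad p_1=\pbar-\tfrac\epsilon2g(x_1).
\]
As in \citet{AAPS}, the orbit $(\Psi^lz)_{l\in\mathbb{Z}}$ is cut into segments at each step for which $D(\Psi^lz)>0>D(\Psi^{l+1}z)$.

We make one change to their algorithm: the rule that discards paths with a large energy error is replaced by a maximum number of points, $L$. \emph{Leapfrog AAPS} draws $p$ and $c$ as before, and draws $c'$ uniformly from $\{0,\dots,L-1\}$. Its path consists of the points $\Psi^lz$ that lie in segments $-c,\dots,K-c$ and have $-c'\le l\le L-1-c'$. The next state is drawn from the path in proportion to $\pitil$. Theorem \ref{thm.leap} is proved in Appendix \ref{app.leap}.

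\begin{theorem}
\label{thm.leap}
There is a universal $c_0>0$ with the following property. Let Assumptions \ref{ass} hold, and let $\beta_2\in[0,\infty]$ be the Lipschitz constant of $\nabla^2U$ in operator norm. Put $d_*=d+\log\xi$ and $T=\min\{K+1,\xi\}/\sqrt\beta$. If $K\ge4$, $L\epsilon\ge T$,
\begin{equation}
\label{eq.step}
\beta\epsilon^2d_*\le c_0
\quad\mbox{and}\quad
T\min\left\{\beta\epsilon\sqrt{d_*},\ \beta_2\epsilon^2d^{3/2}\right\}\le1,
\end{equation}
then leapfrog AAPS satisfies \eqref{eq.main}.
\end{theorem}

The case $\beta_2=\infty$ is allowed, so no extra smoothness is required. There is no upper limit on $K$ or $L$, and the maximum can be dropped altogether if paths are almost surely finite without it. Taking the largest permitted $\epsilon$ and $L=\lceil T/\epsilon\rceil$, and using \eqref{eq.chisq}, gives the following.

\begin{corollary}
\label{cor.cost}
With $K+1\ge\max\{5,\xi\}$ and these choices, leapfrog AAPS reduces the $\chi^2$ divergence from $\pi$ by any factor $F\ge2$ using at most
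\[
C\left[\sqrt{\kappa d_*}+\min\left\{\kappa\sqrt{d_*},\ \beta_2^{1/2}(d/\gamma)^{3/4}\right\}\right]\log F
\]
gradient evaluations.
\end{corollary}

For a Lipschitz Hessian this matches, up to logarithms, the bound of \citet{BouRabee} for state-independent integration times. That bound assumes strong convexity, or convexity with a transport--entropy inequality, and its step size shrinks as the start worsens or the required accuracy increases. Corollary \ref{cor.cost} uses only convexity and the Poincar\'e constant, and one step size serves all starts and accuracies.

\section{Discussion}
\label{sec.disc}

For a smooth convex potential, the number of apogees is a reliable measure of path length in every dimension, even far into the tails. Order $\sqrt\kappa$ of them give a spectral gap of order one, and using more never destroys this guarantee.

Three questions remain open. First, we have not obtained the sharp rate for Scheme 3, or any rate for it under leapfrog dynamics. Second, the step size in \eqref{eq.step} is at most of order $d^{-1/2}$. A Hessian that is Lipschitz in Frobenius norm permits order $d^{-1/4}$ for other samplers started in a high-probability set \citep{Ober26}, and the same may be true of AAPS. Third, the cost in Corollary \ref{cor.cost} is controlled by $L$. Bounding the cost without such a maximum would require a leapfrog version of Proposition \ref{prop.rate}.

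The stopping rule enters the proof of Theorem \ref{thm.exact} only through the fact that it partitions each orbit, and through the bound in Lemma \ref{lem.flux}. The same proof therefore applies to any other rule with these two properties.

\appendix

\section{Analytical tools}
\label{app.tools}

Multiplying position, time and $\epsilon$ by $\sqrt\beta$ changes neither the algorithms nor the statements, so from now on $\beta=1$ and $\gamma=\xi^{-2}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product at stationarity. The Sobolev space $\mathcal{H}$ consists of the functions or vector fields $f$ on $\R^d$ with $\|f\|+\|\nabla f\|<\infty$. By truncation and mollification, $C_c^\infty$ is dense in $\mathcal{H}$.

We use two published inequalities. The Buser--Ledoux inequality \citep{Ledoux,Milman} states that, for log-concave $\pi$ and bounded $C^1$ functions $u$,
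\begin{equation}
\label{eq.buser}
\inf_{s\in\R}\int|u-s|\,\md\pi\le C\gamma^{-1/2}\int|\nabla u|\,\md\pi .
\end{equation}
\citet{LaSo} show that any $\pi$-reversible kernel satisfies
\begin{equation}
\label{eq.cheeger}
\Gap\ge\frac18\inf_{A:\,0<\pi(A)<1}\left\{\frac{\cE(1_A)}{\pi(A)\pi(A^c)}\right\}^2 .
\end{equation}

For a vector field $V\in\mathcal{H}$ let $\delta V=g\cdot V-\dv V$. For $f\in\mathcal{H}$ we have $\langle f,\delta V\rangle=\langle\nabla f,V\rangle$, and Bochner's identity reads
\begin{equation}
\label{eq.bochner}
\|\delta V\|^2=\int\left[\tr\{(\nabla V)^2\}+V^\top\Lambda V\right]\md\pi .
\end{equation}
For $V\in C_c^\infty$ both follow by integration by parts. They extend to $\mathcal{H}$ by density, because $\Lambda$ is bounded.

\subsection{The collar of a set}

\begin{lemma}
\label{lem.collar}
Let $A$ be a Borel set, $\sigma=1_A-1_{A^c}$ and $\tau>0$. There are an open set $\Omega$, of probability $\omega=\pi(\Omega)$, and a continuous vector field $v\in\mathcal{H}$ that vanishes outside $\Omega$, such that
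\begin{gather}
\label{eq.collar}
\delta v=\sigma1_\Omega,\qquad\|\nabla v\|^2+\|\Lambda v\|^2\le\omega,\qquad\|v\|^2\le\tau^2\omega,\\
\label{eq.collarsize}
\omega\ge C^{-1}\min\{1,\tau/\xi\}\min\{\pi(A),\pi(A^c)\}.
\end{gather}
\end{lemma}

\begin{proof}
Let $u$ minimise $\frac12\|\nabla u\|^2-\langle\sigma,u\rangle$ over $\{u\in\mathcal{H}:|u|\le\tau^2\}$. A minimiser exists by weak compactness.

For $f\in C_c^\infty$, truncate $u+tf$ to $[-\tau^2,\tau^2]$. The result is admissible, its gradient is no larger than that of $u+tf$, and it differs from $u$ by at most $|tf|$. Hence
\[
\tfrac12\|\nabla(u+tf)\|^2-\tfrac12\|\nabla u\|^2\ge-|t|\int|f|\,\md\pi .
\]
Letting $t\to0$ from either side gives $|\langle\nabla u,\nabla f\rangle|\le\int|f|\,\md\pi$. Thus $\delta\nabla u$, taken in the weak sense, is a function bounded by $1$. By interior elliptic regularity \citep[Chapters 8 and 9]{GT}, the second derivatives of $u$ are locally in every $L^q$ with $q<\infty$, and $u\in C^1$.

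Put $v=\nabla u$ and $\Omega=\{|u|<\tau^2\}$. On $\Omega$ the constraint is inactive, so $\delta v=\sigma$. Outside $\Omega$, $u$ is extremal, so $v=0$. The gradient of a Sobolev function vanishes almost everywhere on its zero set, so $\nabla v=0$ and $\delta v=0$ almost everywhere outside $\Omega$.

Apply \eqref{eq.bochner} to $\chi v$, where $\chi\in C_c^\infty$ has $0\le\chi\le1$ and $|\nabla\chi|\le1$. Since $\nabla v$ is symmetric,
\[
\|\chi\nabla v\|^2-2\|\chi\nabla v\|\,\|v\|\le\|\delta(\chi v)\|^2\le(1+\|v\|)^2 .
\]
Letting $\chi\uparrow1$ shows that $v\in\mathcal{H}$. Now \eqref{eq.bochner} and $\Lambda^2\preceq\Lambda$ give the second part of \eqref{eq.collar}. The third follows from $\|v\|^2=\langle u,\delta v\rangle$.

The perturbation $u-tfu$ is admissible for $0\le f\in C_c^\infty$ and small $t>0$, and it gives $\int_{\Omega^c}\sigma uf\,\md\pi\ge0$. Hence $u=\tau^2\sigma$ almost everywhere outside $\Omega$. With $a=\min\{\pi(A),\pi(A^c)\}$, the function $u$ therefore takes each of the values $\pm\tau^2$ with probability at least $a-\omega$. By \eqref{eq.buser},
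\[
2\tau^2(a-\omega)\le C\xi\int|v|\,\md\pi\le C\xi\sqrt\omega\,\|v\|\le C\xi\tau\omega,
\]
which gives \eqref{eq.collarsize}.
\end{proof}

Since $\cE(\sigma)=4\cE(1_A)$, inequalities \eqref{eq.cheeger} and \eqref{eq.collarsize} give the criterion that we use for both theorems. For any fixed $\tau$,
\begin{equation}
\label{eq.criterion}
\cE(\sigma)\ge\omega/C\ \mbox{ for every }A
\quad\Longrightarrow\quad
\Gap\ge C^{-1}\min\{1,\tau^2/\xi^2\}.
\end{equation}

Put $W(z)=p\cdot v(x)$, so that $\cX W=p^\top(\nabla v)p-g\cdot v$. Given $x$, this has mean $-\delta v$ and variance at most $2|\nabla v|^2$. It vanishes for almost every $x\notin\Omega$. Hence
\begin{equation}
\label{eq.XW}
\langle\sigma,\cX W\rangle=-\omega,\qquad\|\cX W\|^2\le3\omega,\qquad\E|\cX W|\le\sqrt3\,\omega .
\end{equation}
If $v_j\in C_c^\infty$ converge to $v$ in $\mathcal{H}$, the same calculation and \eqref{eq.bochner} show that $\cX(p\cdot v_j)\to\cX W$ in $L^2(\pitil)$. So, for almost every $z$, the identity $W(z_t)-W(z_s)=\int_s^t\cX W(z_r)\,\md r$ holds for rational $s$ and $t$, and then for all $s$ and $t$ by continuity.

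\subsection{A Hardy inequality}

Let $r=(1+|g|^2)^{1/2}$ and $N=g/r$, a regularised normal to the contours of $U$. Then $\nabla N=(I-NN^\top)\Lambda/r$, and the corresponding weighted mean curvature is, up to sign,
\begin{equation}
\label{eq.b}
b:=\delta N=\frac{|g|^2-\tr\Lambda+N^\top\Lambda N}{r}.
\end{equation}

\begin{lemma}
\label{lem.hardy}
Let $0\le h\in\mathcal{H}$ vanish outside a set of probability $\omega$. Then
\[
\|hb\|\le2\|\nabla h\|+2\|h\|
\quad\mbox{and}\quad
\int hb_+\,\md\pi\le\sqrt\omega\left(\tfrac32\|\nabla h\|+\|h\|\right).
\]
\end{lemma}

\begin{proof}
The matrix $r\nabla N$ is a product of two positive semi-definite contractions. So $\nabla N$ has operator norm at most $1$, and its eigenvalues lie in $[0,1/r]$. Therefore
\[
\tr\{(\nabla N)^2\}\le\frac{\dv N}{r}=\frac{g\cdot N-b}{r}\le1+|b| .
\]
Let $Y=\delta(hN)=hb-N\cdot\nabla h$, which is in $L^2$ because $hN\in\mathcal{H}$. By \eqref{eq.bochner} and $h|b|\le|Y|+|\nabla h|$,
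\begin{align*}
\|Y\|^2&=\int\left[(N\cdot\nabla h)^2+2h\,\nabla h^\top(\nabla N)N+h^2\tr\{(\nabla N)^2\}+h^2N^\top\Lambda N\right]\md\pi\\
&\le\|\nabla h\|^2+3\|h\|\,\|\nabla h\|+2\|h\|^2+\|h\|\,\|Y\| .
\end{align*}
Equivalently, $\|Y\|(\|Y\|-\|h\|)\le(\|\nabla h\|+2\|h\|)(\|\nabla h\|+\|h\|)$. Thus $\|Y\|\le\|\nabla h\|+2\|h\|$, which gives the first claim.

For the second, $Y$ has mean zero, and both $Y$ and $\nabla h$ vanish almost everywhere on $\{h=0\}$. Hence
\[
\int hb_+\,\md\pi\le\int\left(\tfrac12|Y|+|\nabla h|\right)\md\pi\le\sqrt\omega\left(\tfrac12\|Y\|+\|\nabla h\|\right).\qedhere
\]
\end{proof}

\section{Counting apogees}
\label{app.count}

Let $\varphi_0=0.3989\ldots$ be the standard normal density at zero. Where $g\ne0$, put $n=g/|g|$, $p_\perp=p-(p\cdot n)n$ and $Q=p_\perp^\top\Lambda p_\perp$. Define a measure $\cN$ on phase space by
\[
\cN(F)=\varphi_0\int_{g\ne0}\frac{\E\left[F(x,p_\perp)\,(|g|^2-Q)_+\mid x\right]}{|g|}\,\md\pi .
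\]
We first bound this measure, and then show that it is the intensity of the apogees.

\begin{lemma}
\label{lem.flux}
We have $\cN(1)\le1.6$. For $W=p\cdot v$ with $v$ as in Lemma \ref{lem.collar},
\[
\cN(|W|)\le(0.478+1.4\tau)\,\omega .
\]
\end{lemma}

\begin{proof}
Fix $x$. The mean of $Q$ is $q=\tr\Lambda-n^\top\Lambda n$, and its variance is at most $2q$ because $0\preceq\Lambda\preceq I$. Let $\lambda=\min\{1,|g|^2/q\}$. Since $Q\ge0$,
\[
(|g|^2-Q)_+\le(|g|^2-\lambda Q)_+\le(|g|^2-q)_++\lambda|Q-q| .
\]
The last term has second moment at most $2\lambda^2q\le2|g|^2$. By \eqref{eq.b}, $rb=|g|^2-q-n^\top\Lambda n/r^2$, so
\[
\frac{(|g|^2-q)_+}{|g|}\le\frac{(|g|^2-q)_+}{r}+\frac{|g|(r-|g|)}{r}\le b_++\frac32 .
\]
Lemma \ref{lem.hardy} with $h=1$ now gives $\cN(1)\le\varphi_0(1+\frac32+\sqrt2)<1.6$.

Given $x$, the variable $|p_\perp\cdot v|$ has mean at most $2\varphi_0|v|$ and second moment at most $|v|^2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem.hardy} with $h=|v|$,
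\begin{align*}
\cN(|W|)&\le\varphi_0\int|v|\left\{2\varphi_0\left(b_++\tfrac32\right)+\sqrt2\right\}\md\pi\\
&\le\sqrt\omega\left\{3\varphi_0^2\|\nabla v\|+(5\varphi_0^2+\sqrt2\varphi_0)\|v\|\right\}.
\end{align*}
The claim follows from \eqref{eq.collar}, since $3\varphi_0^2<0.478$ and $5\varphi_0^2+\sqrt2\varphi_0<1.4$.
\end{proof}

\begin{lemma}[Rice's formula]
\label{lem.rice}
For measurable $F\ge0$ and $z\sim\pitil$,
\begin{equation}
\label{eq.rice}
\E\sum_{t\ \mathrm{apogee}}F(z_t,t)=\int_\R\cN\{F(\cdot,t)\}\,\md t .
\end{equation}
Almost surely, the apogees are locally finite and unbounded in both directions, and there is one between any times $s<t$ with $D(z_s)>0>D(z_t)$.
\end{lemma}

\begin{proof}
The set $\Sigma=\{D=0,\ g\ne0\}$ is a $C^1$ hypersurface, since $\nabla_pD=g$. The flow is $C^1$ and preserves volume, so the map $(z,t)\mapsto\phi_{-t}(z)$ on $\Sigma\times\R$ has Jacobian $|\cX D|/|\nabla_zD|$. Surface measure on $\Sigma$ divided by $|\nabla_zD|$ is $\md x\,\md p_\perp/|g|$, and on $\Sigma$ we have $\cX D=Q-|g|^2$. Every apogee lies on $\Sigma$, because $\cX D\ge0$ where $g=0$. The area formula and the invariance of $\pitil$ now give \eqref{eq.rice}. Local finiteness follows from $\cN(1)<\infty$.

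The area formula also shows that almost no path meets $\Sigma\cap\{\cX D=0\}$. If $s<t$ and $D(z_s)>0>D(z_t)$, then the maximum of $U$ over this part of the path is interior and exceeds $\min U$. It therefore lies on $\Sigma$ and is an apogee.

Finally, by Poincar\'e recurrence, $U(x_t)$ can be monotone on a half-line only if it is constant, outside a null set of $z$. In that case $D(z)=0$, which almost surely means that $x$ minimises $U$ and $p\ne0$. The path would then be a line of minimisers, which is impossible for an integrable log-concave density. So $D$ changes sign infinitely often in both directions.
\end{proof}

\section{Proofs of results in Sections \ref{sec.exact} to \ref{sec.weights}}

\subsection{Proof of Theorem \ref{thm.exact}}
\label{app.main}

\begin{proof}
Extend the flow to $(z,c)$ by adding one to $c$, modulo $K+1$, at each apogee. The extended flow preserves the product of $\pitil$ and the uniform law. Every point of a path generates that same path; this is the segment invariance of \citet{AAPS}. Define
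\[
\Pi F(z,c)=\frac1{|B|}\int_BF(z_t,c_t)\,\md t .
\]
Then $\Pi^2=\Pi$. Also $\langle\Pi F,G\rangle=\int\E[1(t\in B)|B|^{-1}F(z_t,c_t)G(z,c)]\,\md t$, and shifting by time $t$ shows that this is symmetric in $F$ and $G$. So $\Pi$ is an orthogonal projection. Since $Pf=\E[\Pi f\mid x]$, the operator $P$ is self-adjoint and positive, and
\begin{equation}
\label{eq.dirichlet}
\cE(f)=\|f-\Pi f\|^2 .
\end{equation}
In particular, for any $\psi\in L^2$,
\begin{equation}
\label{eq.dual}
|\langle\sigma,\psi\rangle|\le|\langle\sigma-\Pi\sigma,\psi\rangle|+|\langle\sigma,\Pi\psi\rangle|\le\cE(\sigma)^{1/2}\|\psi\|+\E|\Pi\psi| .
\end{equation}

Apply Lemma \ref{lem.collar} with $\tau=(K+1)/200$, and take $\psi=\cX W$. If $z_-$ and $z_+$ are the ends of the path, then $\Pi\psi=\{W(z_+)-W(z_-)\}/|B|$. For $z$ at an apogee, let $t_*(z)$ be the time until the $(K+1)$th subsequent apogee. Averaging over $c$ and using \eqref{eq.rice},
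\[
\E\frac{|W(z_-)|}{|B|}=\frac1{K+1}\,\E\sum_{t\ \mathrm{apogee}}|W(z_t)|\,\frac{1\{0<-t<t_*(z_t)\}}{t_*(z_t)}=\frac{\cN(|W|)}{K+1}.
\]
The same holds for $z_+$. By Lemma \ref{lem.flux},
\[
\E|\Pi\psi|\le\frac{2(0.478+1.4\tau)}{K+1}\,\omega\le0.97\,\omega .
\]
Now \eqref{eq.XW} and \eqref{eq.dual} give $0.03\,\omega\le\{3\omega\,\cE(\sigma)\}^{1/2}$, and \eqref{eq.criterion} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop.sharp}}

\begin{proof}
Positivity of $P$ gives $\Gap\le1$. In this proof subscripts denote components. Let $\zeta_1=x_1/\xi+\mathrm{i}p_1$ and $Z=\sum_{j\ge2}(x_j+\mathrm{i}p_j)^2$, which are independent. Along the path,
\[
2D=\mathrm{Im}\left(e^{-2\mathrm{i}t}Z+e^{-2\mathrm{i}t/\xi}\zeta_1^2/\xi\right).
\]
If $|Z|>|\zeta_1|^2/\xi$, then $D$ has the sign of the first term at each of that term's extremes. There is then an apogee in each of its descending half-periods, so every segment lasts at most one and a half periods, which is less than $5$.

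The function $f=x_1/\xi$ has unit variance. Along the path it is bounded by $|\zeta_1|$, and its derivative is bounded by $|\zeta_1|/\xi$. By \eqref{eq.dirichlet}, $\cE(f)$ is the expected variance of $f$ along the path, so
\[
\cE(f)\le\frac{25(K+1)^2}{12\xi^2}\,\E|\zeta_1|^2+\E\left[|\zeta_1|^2\,1(|Z|\le|\zeta_1|^2/\xi)\right].
\]
As a vector in $\R^2$, $Z$ has characteristic function $(1+4|y|^2)^{-(d-1)/2}$. For $d\ge4$, Fourier inversion bounds its density and gives $\Prb(|Z|\le s)\le s^2/8$. Since $\E|\zeta_1|^2=2$ and $\E|\zeta_1|^6=48$, we obtain $\cE(f)\le\{5(K+1)^2+6\}/\xi^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.rate}}

\begin{proof}
The first claim follows from Lemmas \ref{lem.flux} and \ref{lem.rice}. For the second, let $F$ be the distribution function of $|p|$, and put $\rho=|\cX\{F(|p|)\}|=F'(|p|)\,|g\cdot p|/|p|$. On each segment $U$ has two monotone pieces, and by conservation of energy so does $|p|$. Hence $|B|\,\Pi\rho\le2(K+1)$, and Jensen's inequality gives $\E|B|^{1/2}\le\{2(K+1)\}^{1/2}\E\rho^{-1/2}$.

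Now $x$, $|p|$ and $p/|p|$ are independent. We have $\E F'(|p|)^{-1/2}=\int\sqrt{F'}\le C$ by the Cauchy--Schwarz inequality, because $\Var|p|\le1$. For a unit vector $n$, $\E(|n\cdot p|/|p|)^{-1/2}=\E|n\cdot p|^{-1/2}/\E|p|^{-1/2}\le Cd^{1/4}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.weights}}

\begin{proof}
Condition on the path, and let $\Var_B$ denote variance along it, with weights $\pitil$. Scheme 1 contributes $\Var_B[f]$ to $\cE(f)$. Every scheme preserves this weighted law, so it contributes at most $2\Var_B[f]$. If $f$ has means $m_0$ and $m_1$ on the two halves, then Scheme 6 contributes $\Var_B[f]+(m_0-m_1)^2/4$. This proves the first two claims.

For Scheme 3, let $\Delta$ be the diameter of the set of positions on the path, $\bar x$ their mean and $V$ their mean squared distance from $\bar x$. Let $X$ and $X'$ be independent uniform draws from the path. With respect to the uniform law, the density of accepted moves from $x$ to $x'$ is at least $|x-x'|^2/\Delta^2$. Centring $f$ and expanding shows that the contribution to $\cE(f)$ is at least
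\[
\frac{\E\left[\{f(X)-f(X')\}^2|X-X'|^2\right]}{2\Delta^2}\ge\frac{V}{\Delta^2}\Var_B[f].
\]
It remains to prove that $\Delta^2\le CV/m$.

Let $y_t=x_t-\bar x$, so that $|\ddot y+g(\bar x)|\le|y|$. Consider an interval $I$ with $|I|\le1$, on which $|y|^2$ has mean $V_I$. There, $y$ is a quadratic in $t$ plus a remainder which, together with its derivative, is bounded by $\sqrt{V_I}$. Equivalence of norms on quadratics gives $|p|\le C\sqrt{V_I}/|I|$. Splitting $B$ into $\lceil|B|\rceil$ equal intervals shows that the mean $M$ of $|p|^2$ over $B$ is at most $C(1+|B|^{-2})V$.

If $|B|\le4/\sqrt m$, then $\Delta^2\le|B|^2M\le CV/m$. Otherwise, place the minimiser of $U$ at the origin and let $E=H-\min U$. Then $\cX(x\cdot p)=|p|^2-x\cdot g\le\frac32|p|^2-E$ and $|x\cdot p|\le E/\sqrt m$. Averaging over $B$ gives $E\le3M$, so $\Delta^2\le8E/m\le CV/m$.
\end{proof}

\section{Proof of Theorem \ref{thm.leap}}
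\label{app.leap}

Let $\theta\in(0,\frac1{10})$ be a universal constant, to be fixed at the end. Until then, $C$ does not depend on $\theta$. Set
\[
c_0=\theta^2/128,\qquad R=\theta/\epsilon,\qquad S=\sqrt{32d_*},\qquad\tau=\theta T .
\]
Then $R\ge2S$, $\tau\le\xi$ and $L\ge2$. Take $\sigma$, $\Omega$, $\omega$ and $v$ from Lemma \ref{lem.collar}, and put $W=p\cdot v$. In this appendix $z_1=(x_1,p_1)=\Psi z$ and $g_1=g(x_1)$. We will construct a discrete version of $\cX W$ and bound the three terms in \eqref{eq.dual}.

\subsection{Preliminaries}

We need an estimate for the tails:
\begin{equation}
\label{eq.tail}
\int_{|g|>S}|g|^2|v|^2\,\md\pi\le40\,\omega .
\end{equation}
To prove it, let $\chi=\min[1,\exp\{(|g|^2-S^2)/4\}]$. Then $\delta(\chi g)\ge\chi(|g|^2/2-d)$. For $h\in C_c^\infty$,
\[
\int h^2\delta(\chi g)\,\md\pi=2\int\chi h\,g\cdot\nabla h\,\md\pi\le\int\chi\left(\tfrac14h^2|g|^2+4|\nabla h|^2\right)\md\pi,
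\]
so $\int h^2\chi(|g|^2/4-d)\,\md\pi\le4\|\nabla h\|^2$. The weight $\chi(|g|^2/4-d)$ is at least $|g|^2/8$ where $|g|>S$, and it is at least $-de^{d-8d_*}\ge-\xi^{-2}$ everywhere. Thus $\int_{|g|>S}|g|^2h^2\,\md\pi\le32\|\nabla h\|^2+8\xi^{-2}\|h\|^2$. By density and Fatou's lemma this holds for $h=|v|$, which gives \eqref{eq.tail}.

The energy error of one step has the familiar form \citep[used, for example, by][]{BouRabee}
\begin{equation}
\label{eq.energy}
H(z_1)-H(z)=\Theta+\tfrac{\epsilon^2}8(|g_1|^2-|g|^2),
\end{equation}
where
\begin{equation}
\label{eq.Theta}
\Theta=U(x_1)-U(x)-\tfrac\epsilon2\pbar\cdot(g+g_1)=\int_0^\epsilon\left(\tfrac\epsilon2-t\right)\pbar^\top\Lambda(x+t\pbar)\,\pbar\,\md t .
\end{equation}
For a convex function with a $1$-Lipschitz gradient \citep[Theorem 2.1.5]{Nesterov},
\begin{equation}
\label{eq.coco}
U(x_1)-U(x)\le\epsilon\pbar\cdot g_1-\tfrac12|g_1-g|^2
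\quad\mbox{and}\quad
\epsilon\pbar\cdot(g_1-g)\ge|g_1-g|^2 .
\end{equation}
The first of these gives
\begin{equation}
\label{eq.energyupper}
H(z_1)-H(z)\le\tfrac\epsilon2p\cdot(g_1-g)-\left(\tfrac12-\tfrac{\epsilon^2}8\right)|g_1-g|^2\le\epsilon^2|p|^2/6 .
\end{equation}

Let $\cA=\{z:D(z)>0>D(z_1)\}$. Extend $\Psi$ to the map $(z,c,c')\mapsto(z_1,c+1_\cA(z),c'+1)$, with the counters taken modulo $K+1$ and $L$. This is a bijection that preserves the product of Lebesgue measure and the uniform laws. Call the step from $(z,c,c')$ \emph{cut} if $c'=L-1$, or if $z\in\cA$ and $c=K$. The cut steps partition each orbit into the paths used by the algorithm.

The integral of any function therefore equals the integral, over last points of paths, of its sum along the path. It follows that the $\pitil$-weighted average along the path, $\Pi$, is an orthogonal projection. As before, $P$ is positive, and \eqref{eq.dirichlet} and \eqref{eq.dual} hold. We apply \eqref{eq.dual} with
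\[
\psi=\frac{J-J\circ\Psi^{-1}}{\epsilon\,\pitil},\qquad J=\pitil\,e^aW,\qquad a(x)=\tfrac{\epsilon^2}8\min\{|g|^2,4R^2\}\le\theta^2/2 .
\]
The factor $e^a$ will cancel the second term of \eqref{eq.energy}.

\subsection{The inner product}

We show that
\begin{equation}
\label{eq.one}
-\langle\sigma,\psi\rangle\ge(1-C\theta)\,\omega-5\,\cE(\sigma).
\end{equation}
Let $s(x)=\E[\sigma(x_1)\mid x]$ and $k(x)=\epsilon^{-1}\E[\sigma(x_1)p\mid x]$, so that $|s|\le1$ and $|k|\le1/\epsilon$. Since $x_1=x-\epsilon^2g/2+\epsilon p$, differentiating the Gaussian density gives $\nabla s=(I-\epsilon^2\Lambda/2)k$. As $\Psi$ preserves volume,
\begin{align*}
-\langle\sigma,\psi\rangle&=\frac1\epsilon\int\{\sigma(x_1)-\sigma(x)\}J\,\md z=\int e^av\cdot k\,\md\pi\\
&=\int e^a\left\{s\sigma1_\Omega-s\,\nabla a\cdot v+\tfrac{\epsilon^2}2k\cdot\Lambda v\right\}\md\pi .
\end{align*}
Each of the last two terms in braces is at most $\epsilon|\Lambda v|$ in absolute value, and $\int|\Lambda v|\,\md\pi\le\omega$ by \eqref{eq.collar}. Hence $-\langle\sigma,\psi\rangle\ge\int_\Omega s\sigma\,\md\pi-C\theta\omega$.

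Let $\iota$ be the indicator of $\sigma(x_1)\ne\sigma(x)$, so that $s\sigma=1-2\E[\iota\mid x]$. With $\alpha=\min\{1,\pitil(z_1)/\pitil(z)\}$, inequality \eqref{eq.energyupper} gives $\E[\iota\mid x]\le\E[\alpha\iota\mid x]+\epsilon^2d/6$.

Given $z$, the step is uncut with probability at least $\frac45\cdot\frac12$. In that case $\Pi\sigma$ is the same at both ends, so $4\iota\le2\{\sigma(x)-\Pi\sigma\}^2+2\{\sigma(x_1)-\Pi\sigma\}^2$. Integrating against $\min\{\pitil(z),\pitil(z_1)\}$ gives $\frac85\E[\alpha\iota]\le4\cE(\sigma)$. This proves \eqref{eq.one}.

\subsection{The ends of the path}

We show that
\begin{equation}
\label{eq.two}
\E|\Pi\psi|\le(0.89+C\theta)\,\omega .
\end{equation}
The sum of $\pitil\psi$ along a path telescopes, and each cut step borders two paths. Hence
\begin{equation}
\label{eq.telescope}
\E|\Pi\psi|\le\frac{2e^{\theta^2/2}}{\epsilon}\left\{\frac{\E[|W|1_\cA]}{K+1}+\frac{\E|W|}{L}\right\}.
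\end{equation}
Here $\E|W|/(L\epsilon)\le\tau\omega/T=\theta\omega$. This term is absent if there is no maximum length.

For the first term we compare with the exact flow. Put $\ell(z)=|p|+\epsilon|g|$, $z'=(x',p')=\phi_\epsilon(z)$ and
\[
\cB=\{z:\ g\ne0,\ |D|\le56\,\epsilon^2\ell\,|g|\}.
\]
We claim that, for almost every $z\in\cA$, either $z\in\cB$, or $z'\in\cB$, or the exact path has an apogee in $(0,\epsilon)$.

By the second part of \eqref{eq.coco} and $|g_1|^2\le2|g|^2+2|g_1-g|^2$, any $z\in\cA$ satisfies
\[
0<D(z)<D(z)-D(z_1)=\tfrac\epsilon2(|g|^2+|g_1|^2)-\pbar\cdot(g_1-g)\le\tfrac32\epsilon|g|^2 .
\]
So $z\in\cB$ if $|g|\le4\epsilon\ell$. Suppose instead that $|g|>4\epsilon\ell$. During $[0,\epsilon]$ the exact speed is at most $2\ell$, so the gradient changes by at most $2\epsilon\ell$. Consequently
\[
|x'-x_1|\le\epsilon^3\ell,\qquad|p'-p_1|\le3\epsilon^2\ell,\qquad|g|\le2|g(x')| .
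\]
Also $|g_1|\le2|g|$, and reversing time gives $\ell\le4\ell(z')$. Therefore
\[
|D(z')-D(z_1)|\le6\epsilon^2\ell|g|+2\epsilon^3\ell^2\le7\epsilon^2\ell|g|\le56\,\epsilon^2\ell(z')|g(x')| .
\]
If $D(z')\ge0$, this shows that $z'\in\cB$. Otherwise Lemma \ref{lem.rice} supplies an apogee. The claim follows.

For every $t\in[0,\epsilon]$ we have $|W(z)|\le|W(\phi_tz)|+\int_0^\epsilon|\cX W(\phi_rz)|\,\md r$. The claim, stationarity and \eqref{eq.rice} thus give
\[
\E[|W|1_\cA]\le\epsilon\,\cN(|W|)+\epsilon\,\E|\cX W|+2\,\E[|W|1_\cB].
\]
On $\cB$ we have $|p\cdot n|\le112\,\epsilon^2(|p_\perp|+\epsilon|g|)$. Integrating over $p\cdot n$, then over $p_\perp$, and using \eqref{eq.tail},
\[
\E[|W|1_\cB]\le C\epsilon^2\int|v|(\sqrt d+\epsilon|g|)\,\md\pi\le C\epsilon^2(1+S\tau)\,\omega\le C\epsilon\theta(1+\tau)\,\omega .
\]
By Lemma \ref{lem.flux} and \eqref{eq.XW}, $\E[|W|1_\cA]\le\epsilon(0.478+\sqrt3+C\theta+C\tau)\,\omega$. Since $\tau\le\theta(K+1)$, $K\ge4$ and $\frac25(0.478+\sqrt3)<0.89$, substitution into \eqref{eq.telescope} proves \eqref{eq.two}.

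\subsection{The norm}

We show that
\begin{equation}
\label{eq.three}
\epsilon^2\|\psi\|^2=\int\frac{\{J(z_1)-J(z)\}^2}{\pitil(z_1)}\,\md z\le\frac{C\epsilon^2\omega}{\theta^2}.
\end{equation}
Split the integral according to the set $G=\{z:|g|\le R,\ |p|\le R\}$.

\medskip\noindent\emph{Outside $G$.}
If $z\notin G$, then $\max\{|g_1|,|p_1|\}>R/2$. We bound $J(z_1)$ and $J(z)$ separately, changing variables in the first and using \eqref{eq.energyupper} in the second. The contribution of $G^c$ is at most
\[
C\,\E\left[W^2e^{\epsilon^2|p|^2/6}\,1(\max\{|g|,|p|\}>R/2)\right]
\le C\int_{|g|>R/2}|v|^2\,\md\pi+C\xi^2\omega\,\Prb(|p|>R/2)^{1/2}.
\]
The first term is at most $C\omega/R^2$ by \eqref{eq.tail}. So is the second, because $\Prb(|p|>R/2)\le2^{d/2}e^{-R^2/16}$ and $\xi^22^{d/4}\le e^{2d_*}\le e^{R^2/64}$.

\medskip\noindent\emph{Reduction on $G$.}
For $0\le t\le\epsilon$ let $\zbar_t=(x+t\pbar,\pbar)$. On $G$ we have $|\pbar|\le2R$ and $|g(x+t\pbar)|\le2R$, and hence $|\Theta|\le\theta^2$. By \eqref{eq.energy}, $H(z_1)-H(z)=\Theta+a(x_1)-a(x)$. The integrand in \eqref{eq.three} is therefore
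\[
\pitil(z_1)e^{2a(x_1)}\{W(z_1)-e^\Theta W(z)\}^2\le C\pitil(z)\left[\{W(z_1)-W(z)\}^2+\Theta^2W(z)^2\right].
\]
It suffices to bound each of $\|1_G\{W(z_1)-W(z)\}\|$ and $\|1_G\Theta W\|$ by $C\epsilon\sqrt\omega$.

The map $z\mapsto\zbar_t$ preserves volume, and on $G$ we have $H(\zbar_t)-H(z)\le\frac\epsilon2|D(\zbar_t)|+2\theta^2$. A change of variables and the Cauchy--Schwarz inequality in $p$ give, for any $F$,
\begin{equation}
\label{eq.transfer}
\|1_GF(\zbar_t)\|\le C\|F\|_*,
\quad\mbox{where}\quad
\|F\|_*^2=\int_{|g|\le2R}\E[F^4\mid x]^{1/2}\,\md\pi .
\end{equation}
To evaluate $\|\cdot\|_*$ we use Gaussian hypercontractivity: for polynomials of degree at most two in $p$, the $L^2$, $L^4$ and $L^8$ norms agree up to universal constants.

\medskip\noindent\emph{The increment of $W$.}
Let $\eta=g\cdot v$, so that $|\nabla\eta|\le|\Lambda v|+|g|\,|\nabla v|$. Sobolev functions are absolutely continuous on almost every line. So, for almost every $z$,
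\[
W(z)=W(\zbar_0)+\tfrac\epsilon2\eta(x),\quad\frac{\md}{\md t}W(\zbar_t)=(\cX W+\eta)(\zbar_t),\quad W(z_1)=W(\zbar_\epsilon)-\tfrac\epsilon2\eta(x_1).
\]
Put $F_0=|\cX W|+\epsilon|p\cdot\nabla\eta|$ and $\cR=\int_0^\epsilon F_0(\zbar_t)\,\md t$. The oscillation of $\eta$ over the step is at most $\int_0^\epsilon|p\cdot\nabla\eta|(\zbar_t)\,\md t$, and $\epsilon|\eta|\le|v|$ where $|g|\le2R$. Hence, on $G$ and for every $t\in[0,\epsilon]$,
\begin{equation}
\label{eq.increment}
|W(z_1)-W(z)|\le\cR
\quad\mbox{and}\quad
|W(z)|\le(|W|+|v|)(\zbar_t)+2\cR .
\end{equation}
By \eqref{eq.collar} and \eqref{eq.XW}, $\|F_0\|_*\le C(\|\cX W\|+\epsilon\|\Lambda v\|+\epsilon R\|\nabla v\|)\le C\sqrt\omega$. Minkowski's inequality and \eqref{eq.transfer} give $\|1_G\cR\|\le C\epsilon\sqrt\omega$, which is the first of the two bounds.

\medskip\noindent\emph{The energy error.}
By \eqref{eq.step} there are two cases. Suppose first that $T\beta_2\epsilon^2d^{3/2}\le1$. On $G$, \eqref{eq.Theta} gives $|\Theta|\le\beta_2\epsilon^3(|p|+1)^3$. Hence $\|1_G\Theta W\|\le C\beta_2\epsilon^3d^{3/2}\tau\sqrt\omega\le C\epsilon\sqrt\omega$.

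Suppose instead that $T\epsilon\sqrt{d_*}\le1$. The weight $\frac\epsilon2-t$ in \eqref{eq.Theta} integrates to zero, so we may subtract the constant $|g(x)|^2$ from the quadratic form. On $G$ the gradient changes by at most $2\theta$ over the step. Therefore
\[
|\Theta|\le\epsilon\int_0^\epsilon\Gamma(\zbar_t)\,\md t,
\quad\mbox{where}\quad\Gamma=|\cX D|+|g|+1 .
\]
On $G$ we also have $\Gamma(\zbar_t)\le CR^2$. With $F_1=(|W|+|v|)\Gamma$, the second part of \eqref{eq.increment} gives $|\Theta W|\le\epsilon\int_0^\epsilon F_1(\zbar_t)\,\md t+C\cR$.

Given $x$, $\cX D$ has mean $-\delta g$ and variance at most $2d$, where $\delta g=|g|^2-\tr\Lambda=rb-N^\top\Lambda N$ by \eqref{eq.b}. Hence
\[
\E[F_1^4\mid x]^{1/4}\le C|v|\left(|\delta g|+\sqrt d+|g|\right)\le
\begin{cases}
CS|v|(1+|b|)&\mbox{if }|g|\le S,\\
CR|v|\,|g|&\mbox{if }S<|g|\le2R.
\end{cases}
\]
Lemma \ref{lem.hardy} and \eqref{eq.tail} give $\|F_1\|_*\le C\{S(1+\tau)+R\}\sqrt\omega\le C\sqrt\omega/\epsilon$. By \eqref{eq.transfer}, $\|1_G\Theta W\|\le C\epsilon\sqrt\omega$ in this case too. This proves \eqref{eq.three}.

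\subsection{Conclusion}

Substituting \eqref{eq.one}, \eqref{eq.two} and \eqref{eq.three} into \eqref{eq.dual} gives
\[
(0.11-C\theta)\,\omega\le5\,\cE(\sigma)+C\theta^{-1}\{\omega\,\cE(\sigma)\}^{1/2}.
\]
Fix $\theta$ so small that the left side is at least $0.1\,\omega$. Then $\cE(\sigma)\ge\omega/C$ for every $A$. Since $\tau=\theta\min\{K+1,\xi\}$, the theorem follows from \eqref{eq.criterion}.\hfill$\square$

\end{document}
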